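# An entropy criterion for the anchor coefficients in inconsistent split general systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Halpern-type algorithm for a split general system of variational inequalities, a minimization problem and finitely many fixed point problems. Each constituent problem is assumed solvable, but there need be no common solution. We take constant step sizes, nonexpansive mappings, summable inertial terms and nonincreasing anchor coefficients. The two components of the computed pairs then stay at bounded distance for all data if and only if the entropy of the Halpern weights stays within a constant of the logarithm of their mean age. For a single general system we bound this distance with a leading constant that is attained in the unconstrained case. Monotonicity of the coefficients cannot be dropped: a certain sequence $\alpha_n\sim n^{-1/2}$ works for every unconstrained affine system but fails for a nonlinear one.

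## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $D:H_1\to H_2$ is bounded and linear. A mapping $A$ is *$a$-inverse strongly monotone* if $\langle Ax-Az,x-z\rangle\ge a\|Ax-Az\|^2$ for all $x,z$. We write $VI(C,A)$ for the solution set of the variational inequality of $A$ on $C$.

In 2008, Ceng, Wang and Yao [8] considered the problem of finding $(x^*,y^*)\in C\times C$ with
$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad(x\in C).\tag{1.1}$$
With $S_A=P_C(I-\lambda A)$ and $S_B=P_C(I-\mu B)$, this says $y^*=S_Bx^*$ and $x^*=S_Ay^*$. Siriyan and Kangtunyakarn [14] asked in addition that $(Dx^*,Dy^*)$ solve a second such system, with data $Q,\bar A,\bar B,\bar\lambda,\bar\mu$. Put $G_C=S_AS_B$ and $G_Q=S_{\bar A}S_{\bar B}$.

Abass, Aremu, Jolaoso and Mewomo [1] added a convex function $f$, with resolvent $J^f$, and finitely many mappings $T_i$. With constant step sizes and relaxation, their algorithm is
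$$\begin{cases}y_n=J^f(x_n+\theta_n(x_n-x_{n-1})),\\ w_n=y_n-\eta D^*(I-G_Q)Dy_n,\qquad u_n=G_Cw_n,\\ x_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})\big[(1-\gamma)x_n+\gamma P_C\big(u_n-\sum_i\kappa_i(u_n-T_iu_n)\big)\big].\end{cases}\tag{1.2}$$
For (1.1) alone, without inertia, it reduces to
$$x_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})\big[(1-\gamma)x_n+\gamma G_Cx_n\big],\qquad w_n=x_n.\tag{1.3}$$

The convergence statement in [1] assumes a common solution, and asks of the anchor coefficients only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. However, the problem is overdetermined. Already in [1, Example 4.3], the only minimizer of $f$ is not a fixed point of $G_C$.

Without a common solution the iterates may escape to infinity. Each step still produces a candidate pair for each system, and these pairs have the *gaps*
$$g_n=G_Cw_n-S_Bw_n,\qquad\bar g_n=G_QDy_n-S_{\bar B}Dy_n.$$

**Question.** If each constituent problem is solvable, which sequences $\{\alpha_n\}$ keep the gaps bounded?

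The closest earlier work concerns iterations without an anchor. Gap vectors were studied for two resolvents in [5], and for projections, even in the absence of cycles, in [2]. Bauschke's zero displacement theorem [3] has the following extension, which follows from the work of Bauschke and Moursi.

**Theorem 1.1** ([6]). *If $W$ is a composition of finitely many averaged mappings, each having a fixed point, then $W^{n+1}x-W^nx\to0$ for every $x$.*

Rates were obtained by Kohlenbach [11] and Sipoş [13]. These results control a complete sweep, inside which large steps may cancel, so they do not bound the gaps.

To state our answer, put $\alpha_0=1$ and introduce the *Halpern weights*
$$p_{nk}=\alpha_k\prod_{i=k+1}^n(1-\alpha_i),\qquad0\le k\le n,$$
whose sum over $k$ is $1$. Their mean age $\ell_n$, their entropy $E_n$ and a related quantity $\Lambda_n$ are
$$\ell_n=\sum_kp_{nk}(n-k+1),\qquad E_n=-\sum_kp_{nk}\log p_{nk},\qquad\Lambda_n=\sum_kp_{nk}\log^+\min\{\alpha_k\ell_n,\sqrt{\ell_n}\}.$$
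Under Assumption 2.1 below, and for nonincreasing $\{\alpha_n\}$, we prove that $\Lambda_n$ gives the worst-case growth of the gaps. They are bounded for all data exactly when
$$\sup_n\,(\log\ell_n-E_n)<\infty.\tag{1.4}$$
For such coefficients, affine problems are already the worst ones. We also show that this fails for oscillating coefficients.

For affine mappings, Halpern iterates are Nörlund means of Picard iterates. Our results are therefore nonlinear relatives of Landau's bound for partial sums of bounded power series [12] and of the Hille–Tamarkin theorem on Nörlund summability [10]. The lower bound adapts an idea of Fejér [9], and the energy inequalities follow Willems' notion of dissipativity [15].

## 2. Preliminaries

**Assumption 2.1.**

(a) The mappings $A,B,\bar A,\bar B$ are defined on the whole space and are inverse strongly monotone with constants $a,b,\bar a,\bar b$. The ratios $\lambda/a,\mu/b,\bar\lambda/\bar a,\bar\mu/\bar b$ lie in $(0,2)$. Each of $VI(C,A)$, $VI(C,B)$, $VI(Q,\bar A)$, $VI(Q,\bar B)$ is nonempty.

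(b) The function $f$ is proper, convex and lower semicontinuous, and has a minimizer. Each $T_i:C\to C$ is nonexpansive and has a fixed point.

(c) We have $\eta>0$, $\eta\|D\|^2<1$, $\kappa_i>0$, $\kappa:=\sum\kappa_i<1$, $\gamma\in(0,1]$, $\alpha_n\in(0,1)$ for $n\ge1$, $\theta_n\ge0$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.

We say that $S$ has *modulus* $\rho>0$ if
$$\|Sx-Sz\|^2+\rho\|(I-S)x-(I-S)z\|^2\le\|x-z\|^2\quad\text{for all }x,z.$$
These are the averaged mappings. They are closed under composition and convex combination, and $I-\eta D^*(I-S)D$ is averaged when $S$ is nonexpansive [4, 7]. The mapping $S_A$ has fixed point set $VI(C,A)$. It has modulus $\rho_A=1-\lambda/(2a)$, and if $C=H_1$ it has modulus $\rho_A=2a/\lambda-1$. The number $\rho_B$ is defined likewise.

Let $V$ be a mapping into a Hilbert space and let $M\ge0$. We call $(V,M)$ an *output* of $W$ if, for all $x,z$,
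$$\|Wx-Wz\|^2+\|Vx-Vz\|^2\le\|x-z\|^2,\tag{2.1}$$
$$\|Wx\|^2+\|Vx\|^2\le\|x\|^2+M^2.\tag{2.2}$$

**Lemma 2.2.** *If $S$ has modulus $\rho$ and $Sz=z$, then $Vx=\sqrt\rho\,(x-Sx+z/\rho)$ and $M=\|z\|/\sqrt\rho$ form an output of $S$. If each $W_i$ has an output $(V_i,M_i)$, then:*

(i) *$W_2W_1$ has the output $V=(V_1,V_2W_1)$, with $M^2=M_1^2+M_2^2$;*

(ii) *a convex combination $\sum c_iW_i$ has the output $V=(\sqrt{c_i}V_i)_i$, with $M^2=\sum c_iM_i^2$;*

(iii) *$I-\eta D^*(I-W_1)D$ has the output $V=\sqrt\eta\,V_1D$, with $M^2=\eta M_1^2$.*

*Proof.* For the first claim, expand $\|Sx-z\|^2+\rho\|x-Sx\|^2\le\|x-z\|^2$ and complete the square. Part (i) follows by addition, and (ii) by convexity of $\|\cdot\|^2$. Part (iii) follows from
$$\|x-\eta D^*(Dx-y)\|^2\le\|x\|^2+\eta(\|y\|^2-\|Dx\|^2),$$
which holds because $\eta\|D\|^2\le1$. ∎

**Lemma 2.3.** *For $|z|=1$,*
$$\frac1\pi\sum_{j\ge1}\frac{|1-z^j|^2}{j^2-1/4}=|1-z|.\tag{2.3}$$
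*Consequently, every finitely supported sequence $(v_k)_{k\in\mathbb Z}$ in a Hilbert space satisfies*
$$\|v_n\|\le\frac1\pi\sum_{j\ge1}\frac{\sqrt j}{j^2-1/4}\Big(\sum_k\|v_{k+j}-v_k\|^2\Big)^{1/2}.\tag{2.4}$$

*Proof.* Identity (2.3) is the Fourier expansion $|\sin t|=\frac8\pi\sum_j\sin^2(jt)/(4j^2-1)$. The norm $\|v_n\|$ is at most the mean of $\|\sum v_kz^k\|$ over the circle. Multiply the integrand by
$$1=\frac1\pi\sum_j\frac{|1-z^j|\,|1+z+\dots+z^{j-1}|}{j^2-1/4}\qquad(z\ne1),$$
and apply the Cauchy–Schwarz inequality and Parseval's identity to each term. ∎

Put $\Pi_n=\prod_{i=1}^n(1-\alpha_i)^{-1}$. Directly from the definitions,
$$p_{nk}=\frac{\alpha_k\Pi_k}{\Pi_n},\qquad\sum_{i\le k}p_{ni}=\frac{\Pi_k}{\Pi_n},\qquad\Pi_k\ell_k=\sum_{i\le k}\Pi_i,\qquad\ell_k=1+(1-\alpha_k)\ell_{k-1}.$$
For fixed $n$, write $\ell=\ell_n$. For integers $j\ge1$ define
$$k(j)=\max\{k\le n:\alpha_k\ge1/(2j)\},\qquad\omega_j=\frac{\Pi_{k(j)}}{\Pi_n},\qquad\varepsilon_j=\sum_{k\le n}\frac{\Pi_k\min\{j\alpha_k,1\}}{\Pi_n\sqrt{\ell_k}}.$$
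Also set
$$L=\sum_{k\le n}\frac{\Pi_k}{\Pi_n\ell_k},\qquad\Lambda^*=\sum_kp_{nk}\log\min\{\ell/\ell_k,\sqrt\ell\}.$$

**Lemma 2.4.** *Let $\{\alpha_n\}$ be nonincreasing. Then, with implied constants independent of $n$ and of the sequence:*

(i) *$\alpha_k\ell_k\le1$, $0\le\ell_k-\ell_{k-1}\le1$ and $\ell_{k(j)}\le2j$;*

(ii) *$\sum_j\omega_j\ell_{k(j)}/j^2\le4$, and $\sum_{\sqrt\ell<j\le c\ell}\omega_j/j=\Lambda_n+O(1)$ for fixed $c\in(0,1]$;*

(iii) *$\Lambda^*\le\Lambda_n+\log L$ and $L=O(1+\Lambda_n)$;*

(iv) *$\varepsilon_j\le3\sqrt j$ and $\sum_jj^{-3/2}\varepsilon_j=O(\sqrt L)$;*

(v) *$\Lambda_n-2\le\log\ell_n-E_n\le2\Lambda_n$.*

*Proof.* (i) We have $\alpha_k\sum_{i\le k}\Pi_i\le\sum_{i\le k}\alpha_i\Pi_i=\Pi_k$ and $\ell_k-\ell_{k-1}=1-\alpha_k\ell_{k-1}$.

(ii) Interchange the order of summation. The first sum becomes
$$\sum_{k\le n}\frac{\Pi_k}{\Pi_n}\sum_{j\ge1/(2\alpha_k)}j^{-2}\le4\sum_kp_{nk}=4.$$
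In the second, $p_{nk}$ is multiplied by the sum of $1/j$ over $\sqrt\ell<j\le c\ell$ with $j\ge1/(2\alpha_k)$. That sum is $\log^+\min\{\alpha_k\ell,\sqrt\ell\}+O(1)$.

(iii) By (i) and Jensen's inequality,
$$\Lambda^*-\Lambda_n\le\sum_kp_{nk}\log\frac1{\alpha_k\ell_k}\le\log L.$$
For $k\ge1$ we have $1/\ell_k=\alpha_k+(1-\alpha_k)(\ell_k-\ell_{k-1})/\ell_k$, so $\Pi_k/\ell_k\le\alpha_k\Pi_k+\Pi_{k-1}\log(\ell_k/\ell_{k-1})$. Summing gives
$$L\le1+\sum_kp_{nk}\log(\ell/\ell_k)\le1+2\Lambda^*\le1+2\Lambda_n+2\log L.$$
Hence $L=O(1+\Lambda_n)$.

(iv) The terms of $\varepsilon_j$ with $\ell_k>j$ contribute at most $\sqrt j$. Let $r\le n$ be the last index with $\ell_r\le j$. Since $\Pi_k\ell_k=\sum_{i\le k}\Pi_i$,
$$\sum_{k\le r}\frac{\Pi_k}{\sqrt{\ell_k}}\le\sqrt{\Pi_n}\sum_{k\le r}\frac{\Pi_k}{\sqrt{\Pi_k\ell_k}}\le2\sqrt{\Pi_n\Pi_r\ell_r}\le2\Pi_n\sqrt j.$$
For the second claim, $\sum_jj^{-3/2}\min\{j\alpha,1\}=O(\sqrt\alpha)$, and $\sum_k(\Pi_k/\Pi_n)\sqrt{\alpha_k/\ell_k}\le\sqrt L$ by Cauchy–Schwarz.

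(v) Write
$$\log\ell-E_n=\sum_kp_{nk}\log^+(\alpha_k\ell)-\sum_kp_{nk}\log^+\frac1{\alpha_k\ell}-\sum_kp_{nk}\log\frac{\Pi_n}{\Pi_k}.$$
The first sum lies between $\Lambda_n$ and $2\Lambda_n$. The second lies between $0$ and $\sum_kp_{nk}/(\alpha_k\ell)=1$. The third lies between $0$ and $\int_0^1\log(1/t)\,dt=1$. ∎

## 3. Main results

**Theorem 3.1.** *Let $W$ have modulus $\sigma$ and output $(V,M)$. Let $\{\alpha_n\}$ be nonincreasing, $x_0=0$ and $x_n=(1-\alpha_n)Wx_{n-1}$. Then*
$$\|x_n-Wx_n\|\le K,\qquad\|Vx_n\|\le\frac M\pi\Lambda_n+K\sqrt{1+\Lambda_n},$$
*where $K$ depends only on $M$ and $\sigma$.*

*Proof.* Fix $n$. Later coefficients do not affect $x_n$, so we may assume $\alpha_k=\alpha_n$ for $k>n$. Write $V_k=Vx_k$ and $F_k=x_k-Wx_k$.

**Step 1: size of the orbit.** By (2.2) and induction,
$$\|x_k\|^2\le M^2(\ell_k-1),\qquad\|Wx_k\|^2+\|V_k\|^2\le M^2\ell_k.$$
This settles the case $\ell<100$. Assume $\ell\ge100$ and put $m=\lfloor\ell/8\rfloor$. For $|k-n|\le4m$, Lemma 2.4(i) gives
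$$\ell/2\le\ell_k\le2\ell,\qquad\alpha_k\le2/\ell,\qquad1/4\le\Pi_k/\Pi_n\le4.$$
Since $\|x_{k+1}\|\le\|Wx_k\|$, summing (2.2) yields
$$\sum_{|k-n|\le4m}\|V_k\|^2=O(\ell).\tag{3.1}$$

**Step 2: comparison with a shifted orbit.** Let $1\le j\le m$ and $k_0=k(j)$. Then $k_0<n-4m$, and $\Pi_{k+j}\le2\Pi_k$ for $k\ge k_0$. Set
$$r_k=\Pi_{k+j}\|x_{k+j}-x_k\|,\qquad d_k=\Pi_{k+j}\|V_{k+j}-V_k\|,\qquad e_k=M\Pi_{k+j}(\alpha_k-\alpha_{k+j})\sqrt{\ell_k}.$$
The identity
$$x_{k+j}-x_k=(1-\alpha_{k+j})(Wx_{k+j-1}-Wx_{k-1})+(\alpha_k-\alpha_{k+j})Wx_{k-1}$$
and (2.1) give $r_k\le(r_{k-1}^2-d_{k-1}^2)^{1/2}+e_k$. By Minkowski's inequality, for any $k\ge k_1\ge0$,
$$\Big(r_k^2+\sum_{k_1\le i<k}d_i^2\Big)^{1/2}\le r_{k_1}+\sum_{i>k_1}e_i.\tag{3.2}$$

We estimate the right side for $k_1=k_0$. Note that
$$\Pi_k\sqrt{\ell_k}\le\sum_{i\le k}\frac{\Pi_i}{\sqrt{\ell_i}},\qquad\sum_{k\ge\max\{i,k_0+1\}}(\alpha_k-\alpha_{k+j})\le\min\{j\alpha_i,1\},$$
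and that $e_k=0$ for $k\ge n$. Hence $\sum_{k>k_0}e_k\le2M\Pi_n\varepsilon_j$. Moreover $j\alpha_i\ge1/2$ for $i\le k_0$, so Step 1 gives
$$r_{k_0}\le M\Pi_{k_0+j}\big(\sqrt j+2\sqrt{\ell_{k_0}}\big)\le M\Pi_{k_0+j}\sqrt j+8M\Pi_n\varepsilon_j.$$
Since $k_0+j\le n$ and $\ell_{k_0+j}\le3j$, the right side of (3.2) is at most $\Pi_nR_j$, where
$$R_j=M\sqrt j\sum_{k:\,\ell_k\le3j}p_{nk}+10M\varepsilon_j=O(\sqrt j).\tag{3.3}$$
The same estimate holds with $\sqrt\sigma F_k$ in place of $V_k$, because $\sqrt\sigma(I-W)$ also satisfies (2.1).

**Step 3: short shifts.** For $|k-n|\le4m$ we have $x_k-x_{k+1}=F_k+O(\ell^{-1/2})$. Let $J=\lceil\sqrt\ell\rceil\le m$. For $n-3m\le k\le n-2m$,
$$JF_k=x_k-x_{k+J}-\sum_{j=1}^{J-1}(F_{k+j}-F_k)+O(1).$$
By Step 2, the root mean square of $\|F_k\|$ over this range is $O(J^{-1/2}+\sqrt{J/m})=O(\ell^{-1/4})$. Thus some $k_1$ in this range has $\|x_{k_1+1}-x_{k_1}\|=O(\ell^{-1/4})$.

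Apply (3.2) with $j=1$ from this $k_1$. Here $\sum_{i>k_1}e_i\le M\Pi_n\sqrt\ell\,\alpha_{k_1}=O(\Pi_n\ell^{-1/2})$. We obtain $\|F_n\|=O(1)$ and, by the triangle inequality,
$$\Big(\sum_{k\ge n-2m}\|V_{k+j}-V_k\|^2\Big)^{1/2}=O(j\ell^{-1/4})\qquad(j\ge1).\tag{3.4}$$

**Step 4: localization.** Let $v_k=c_kV_k$, where $c_k=(1-|k-n|/m)\Pi_k/\Pi_n$ for $|k-n|\le m$, and $c_k=0$ otherwise. Then $v_n=V_n$ and $|c_{k+1}-c_k|=O(1/\ell)$. Write
$$v_{k+j}-v_k=c_{k+j}(V_{k+j}-V_k)+(c_{k+j}-c_k)V_k.$$
By (3.1)–(3.4),
$$\Big(\sum_k\|v_{k+j}-v_k\|^2\Big)^{1/2}\le\begin{cases}O(j\ell^{-1/4}),&j\le\sqrt\ell,\\R_j+O(j\ell^{-1/2}),&\sqrt\ell<j\le m,\\O(\sqrt\ell),&j>m.\end{cases}$$
Insert this into (2.4). The three $O$-terms contribute $O(1)$. After interchanging sums, the first term of $R_j$ contributes at most $\frac M\pi\Lambda^*+O(1)$. The second contributes $O(\sqrt L)$ by Lemma 2.4(iv). Lemma 2.4(iii) completes the proof. ∎

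**Corollary 3.2.** *Let Assumption 2.1 hold and let $\{\alpha_n\}$ be nonincreasing.*

(i) *In algorithm (1.2), the quantities $\|g_n\|$, $\|\bar g_n\|$, $\|Dy_n-S_{\bar B}Dy_n\|$ and $\|u_n-T_iu_n\|$ are $O(1+\Lambda_n)$.*

(ii) *Let $z_A\in VI(C,A)$, $z_B\in VI(C,B)$, $\delta=\|z_A-z_B\|$ and $\rho=\rho_A+\rho_B$. In algorithm (1.3),*
$$\|g_n\|\le\frac{\delta}{\pi\rho}\Lambda_n+O\big(\sqrt{1+\Lambda_n}\big).$$

*Proof.* (i) Without inertia, (1.2) reads $x_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})Wx_n$. The mapping $W$ is built by the operations of Lemma 2.2 from
$$I,\quad J^f,\quad S_A,\quad S_B,\quad S_{\bar A},\quad S_{\bar B},\quad P_C,\quad(1-\kappa)I+\kappa T_iP_C.$$
All of these are averaged and have fixed points. So $W$ is averaged and has an output $(V,M)$. Up to nonzero factors and additive constants, the vectors in (i) are components of $V(x_n+\theta_n(x_n-x_{n-1}))$.

By nonexpansiveness, $x_n$ stays within $\max\{\|u\|,\|x_0\|\}+\sum_k\theta_k\|x_k-x_{k-1}\|$ of the orbit in Theorem 3.1. Since $V$ is nonexpansive, (i) follows.

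(ii) Move the origin to $(\rho_Bz_A+\rho_Az_B)/\rho$. Then $z_A/\rho_A=-z_B/\rho_B=:e$, and $\|e\|=\delta/\rho$. Put $g(x)=G_Cx-S_Bx$. By Lemma 2.2, $W=(1-\gamma)I+\gamma G_C$ has the output
$$Vx=\sqrt\gamma\,\big(\sqrt{\rho_B}\,(x-S_Bx-e),\ \sqrt{\rho_A}\,(e-g(x))\big),\qquad M=\delta\sqrt{\gamma/\rho}.$$
Since $x-S_Bx=g(x)+(x-Wx)/\gamma$,
$$\|g(x)-e\|\le\frac{\|Vx\|}{\sqrt{\gamma\rho}}+\frac{\|x-Wx\|}\gamma.$$
Replacing $u$ and $x_0$ by $0$ changes the gaps by $O(1)$. Now apply Theorem 3.1. ∎

The next theorem shows that the leading term is exact.

**Theorem 3.3.** *Fix $a,b,\lambda,\mu,\gamma$ as in Assumption 2.1 and $\delta>0$, and let $\rho=2a/\lambda+2b/\mu-2$. Let $\{\alpha_n\}$ be nonincreasing. Let $\mathcal N$ be a set of indices, possibly a singleton, such that $\ell_{n'}\ge\ell_n^2$ whenever $n<n'$ belong to $\mathcal N$.*

*Then there are a Hilbert space $C=H_1$ and affine $a$- and $b$-inverse strongly monotone mappings $A,B$, with zeros $z_A,z_B$ at distance $\delta$, such that (1.3) with $u=x_0=z_A$ satisfies*
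$$\|g_n\|\ge\frac{\delta}{\pi\rho}\Lambda_n-K\qquad(n\in\mathcal N).$$
*The constant $K$ depends only on $a,b,\lambda,\mu,\gamma,\delta$.*

*Proof.* **Step 1: a system attached to a bounded power series.** Let $\phi(z)=\sum_{i\ge0}\phi_iz^i$ have real coefficients and modulus at most $1$ in the unit disc. Write $\Phi_i=\phi_0+\dots+\phi_i$. Put
$$s=\frac\lambda{2a},\qquad\tau=\frac\mu b,\qquad\beta=\frac{s\rho-1}{s\rho+1},\qquad c=1-s+s\beta,\qquad q=(1-\tau)c.$$
Then $|\beta|<1$ and $|q|<1$. Since $\rho=1/s+2/\tau-2$, we have
$$1-q=\tau(1+\beta),\qquad s\rho(1-\beta)=1+\beta.\tag{3.5}$$
The matrix function
$$\Theta(z)=\sum_r\Theta_rz^r=\begin{pmatrix}\beta&0\\(1-\beta^2)\phi(z)&\beta\end{pmatrix}$$
has norm at most $1$, because its singular values have product $\beta^2$ and difference at most $1-\beta^2$.

For finitely supported sequences $h=(h_1,h_2,\dots)$ in $\mathbb R^2$, Parseval's identity therefore shows that
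$$[h]^2=\sum_{i\ge1}\Big(|h_i|^2-\Big|\sum_{r\ge0}\Theta_rh_{i+r}\Big|^2\Big)\ge0.$$
Let $\mathcal K$ be the Hilbert space obtained by factoring out null vectors and completing. The formula
$$U(h_0,h)=\Big(\sum_{r\ge0}\Theta_rh_r,\ (h_0,h_1,\dots)\Big)$$
defines a linear isometry of $H_1=\mathbb R^2\oplus\mathcal K$. Set
$$A=\frac{I-U}{2a},\qquad B(\xi,h)=\frac1b\big(\xi-(\delta,0),\,0\big).$$
These mappings have the required constants, and they vanish at $z_A=0$ and $z_B=((\delta,0),0)$ respectively. Also $S_A=(1-s)I+sU$.

**Step 2: its gaps.** Put $\bar\xi=\delta/(1+\beta)$ and $x^\circ=((c\bar\xi,0),0)$. At a cost of $O(1)$ we may take $u=x_0=x^\circ$.

By (3.5), the first real coordinate of $S_BG_C^kx^\circ$ equals $\bar\xi$ for all $k$. Let $Z_k$ be binomial with parameters $k,s$. By induction, the first coordinate of the entry $h_i$ of $G_C^kx^\circ$ is $\bar\xi\,\mathbb P(Z_k\ge i)$. Hence the second real coordinate $\zeta_k$ of $G_C^kx^\circ$ satisfies
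$$\zeta_{k+1}=q\zeta_k+s(1-\beta^2)\bar\xi\,t_k=q\zeta_k+(1-q)\frac{\delta}{\tau\rho}t_k,\qquad t_k=\mathbb E\,\Phi_{Z_k}.$$
Since $|\phi_i|\le1$, we have $|t_0|\le1$ and $|t_{k+1}-t_k|\le1$. Thus $\zeta_k=\frac{\delta}{\tau\rho}t_k+O(1)$. The second coordinate of $g(G_C^kx^\circ)$ is then
$$\zeta_{k+1}-(1-\tau)\zeta_k=\frac\delta\rho t_k+O(1).$$

Because $G_C$ is affine, $x_n=\sum_kp_{nk}((1-\gamma)I+\gamma G_C)^{n-k}x^\circ$. Let $J$ have distribution $(p_{nk})_k$. Given $J$, let $Z$ be binomial with parameters $n-J$ and $\gamma s$. The second coordinates of $g_n$ and of $\tau x_n$ are both of the form
$$\frac\delta\rho\,\mathbb E\,\Phi_Z+O(1),\tag{3.6}$$
uniformly in $\phi$.

**Step 3: choice of $\phi$.** The sets $I_n=\{j:\sqrt{\ell_n}<j\le\gamma s\ell_n/3\}$, $n\in\mathcal N$, are disjoint. For $j\in I_n$, put $m_j=\lceil\gamma s(n-k(j))\rceil$, with $k(j)$ formed for this $n$. Lemma 2.4(i) gives $n-k(j)\ge\ell_n-2j\ge\ell_n/3$, so $m_j\ge j$. Define
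$$\phi(z)=\frac1\pi\sum_{j\in\bigcup I_n}\frac{z^{m_j-j+1}(1-z^j)^2}{(j^2-1/4)(1-z)}.$$
The terms are polynomials, and by (2.3) their moduli have sum at most $1$ on the circle. So $\phi$ is admissible in Step 1. Dividing by $1-z$ gives
$$\Phi_i=\frac1\pi\sum_{j\in\bigcup I_n}\frac{(j-|i-m_j|)_+}{j^2-1/4}.$$

Fix $n\in\mathcal N$ and $j\in I_n$. The event $J\le k(j)$ has probability $\omega_j$, and on it
$$|Z-m_j|\le|Z-\gamma s(n-J)|+(k(j)-J+1).$$
The first term has expectation at most $\sqrt{\ell_n}$. The integral of the second over this event is $\omega_j\ell_{k(j)}$. All terms of $\Phi_i$ are nonnegative, so Lemma 2.4(ii) yields
$$\pi\,\mathbb E\,\Phi_Z\ge\sum_{j\in I_n}\frac{j\omega_j-\omega_j\ell_{k(j)}-\sqrt{\ell_n}}{j^2}\ge\Lambda_n-O(1).$$
Together with (3.6), this proves the theorem. ∎

**Corollary 3.4.** *For nonincreasing $\{\alpha_n\}_{n\ge1}\subset(0,1)$, the following are equivalent:*

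(i) *the gaps of (1.2) are bounded for all data satisfying Assumption 2.1;*

(ii) *the gaps of (1.3) are bounded for all such data with $C=H_1$ and affine $A,B$;*

(iii) *the entropy condition (1.4) holds.*

*Proof.* By Lemma 2.4(v), (iii) means that $\{\Lambda_n\}$ is bounded. Corollary 3.2 gives (iii)⇒(i), and (i)⇒(ii) is clear. If $\Lambda_n\to\infty$ along a subsequence, then $\ell_n\ge e^{2\Lambda_n}\to\infty$ along it. Theorem 3.3 applies to a further subsequence, so (ii) fails. ∎

Without monotonicity, neither (ii) nor (iii) implies (i).

**Theorem 3.5.** *There is a sequence $\{\alpha_n\}_{n\ge1}\subset(0,1)$ satisfying (1.4), $\sqrt n\,\alpha_n\to1$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, for which algorithm (1.3), with $\gamma=1$, $C=H_1$ and Assumption 2.1, has*

(i) *bounded gaps whenever $A$ and $B$ are affine;*

(ii) *unbounded gaps for some $A,B$ with $a=b=\lambda=\mu=1$.*

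*Proof.* Any sequence in $(0,1)$ with $\sqrt n\,\alpha_n\to1$ satisfies
$$p_{n,n-i}\le Kn^{-1/2}e^{-ci/\sqrt n}\tag{3.7}$$
for some $K,c>0$, as one sees by treating $i\le n/2$ and $i>n/2$ separately. Hence $\ell_n=O(\sqrt n)$ and $E_n\ge\log(\sqrt n/K)$, which gives (1.4).

For (i), use the output $(V,M)$ of Corollary 3.2(ii), which is now affine, and reduce to $u=x_0=0$. Then $Vx_n=\sum_ip_{n,n-i}VG_C^i0$. By (2.2) and Cauchy–Schwarz, $\sum_{i<r}\|VG_C^i0\|\le Mr$. Summation by parts with (3.7) bounds $\|Vx_n\|$, and hence $\|g_n\|$.

For (ii), we build a closed curve that resonates with a slightly oscillating anchor.

**Step 1: the resonator.** Fix $\vartheta\in(0,1/8)$, and let $\epsilon>0$ be small in terms of $\vartheta$. Let $\nu\ge2$ be an integer and $N=\nu^2$. Constants in Steps 1–3 do not depend on $\nu$. Put
$$\alpha(t)=\epsilon+\epsilon\vartheta\Big(\sin t+\sin\nu t+\sum_{m=1}^{N-1}\Big(\frac1m-\frac1N\Big)\sin mNt\Big),\qquad\beta(t)=\epsilon+\alpha(t).$$
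The sum over $m$ is a Fejér mean of a sawtooth bounded by $\pi/2$. Thus $|\alpha/\epsilon-1|\le4\vartheta$ and $\epsilon\le\beta\le3\epsilon$.

For the frequencies $\omega\in\{1,\nu\}\cup\{mN:1\le m<N\}$, define $c_\omega>0$ by
$$c_1^2=1,\qquad c_\nu^2=1/\nu,\qquad c_{mN}^2=2(1-m/N)/N.$$
The rescaled Fejér kernel $\mathcal F(t)=1/N+\sum_mc_{mN}^2\cos mNt$ is nonnegative, has mean $1/N$, and satisfies $\mathcal F(0)=1$. Its nonnegativity gives $\beta'\ge-\epsilon N$. By periodicity, $\int_0^{2\pi}|\beta'|\le4\pi\epsilon N$.

Consider the probability density $\varrho_t(r)=\beta(t-r)\exp(-\int_{t-r}^t\beta)$ on $r>0$. Define a $2\pi$-periodic curve $x(t)$ in the real Hilbert space $\mathbb C^{N+1}$ by
$$x_\omega(t)=c_\omega-c_\omega\int_0^\infty e^{i\omega r}\varrho_t(r)\,dr.$$
Then $\|x\|\le4$ and
$$x_\omega'=i\omega(x_\omega-c_\omega)-\beta x_\omega.\tag{3.8}$$
Let $y=-x'-\alpha x$, so that $y_\omega=\epsilon x_\omega-i\omega(x_\omega-c_\omega)$. Write $\Delta$ for the increment between $t$ and $t+l$, where $0\le l\le\pi$. Then
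$$\langle\Delta y,\Delta x\rangle=\epsilon\|\Delta x\|^2.\tag{3.9}$$
Also $\langle y,x\rangle=\epsilon\|x\|^2+\sum\omega c_\omega\operatorname{Im}x_\omega$. The frequencies $1$ and $\nu$ contribute at least $-2$, and the others contribute $\int_0^\infty\mathcal F'\varrho_t$. Since $-\varrho_t'(r)\ge-\epsilon Ne^{-\epsilon r}$, integration by parts gives
$$\langle y,x\rangle\ge-2-3\epsilon-\epsilon N\int_0^\infty\mathcal F(r)e^{-\epsilon r}\,dr\ge-O(1).\tag{3.10}$$

**Step 2: separation along the curve.** Let $\omega=mN$ with $m\le N/2$, or let $\omega\in\{1,\nu\}$ and set $m=1$. Put $\Gamma(r)=\int_0^re^{i\omega r'}\beta(t-r')\,dr'$. Orthogonality gives $|\Gamma(2\pi)|\ge\pi\epsilon\vartheta/(2m)$. On $[0,2\pi]$ we have $|\Gamma|\le6\pi\epsilon/m$; for $\omega=mN$ this follows by integration by parts.

Using $\varrho_t(r+2\pi)=e^{-4\pi\epsilon}\varrho_t(r)$ and integrating by parts again, we get
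$$\frac{|x_\omega-c_\omega|}{c_\omega}=\frac{\big|e^{-4\pi\epsilon}\Gamma(2\pi)+\int_0^{2\pi}\Gamma\varrho_t\big|}{1-e^{-4\pi\epsilon}}\ge\frac1m\Big(\frac{\pi\epsilon\vartheta}{2(e^{4\pi\epsilon}-1)}-6\pi\epsilon\Big)\ge\frac{\vartheta}{16m}$$
for small $\epsilon$. By (3.8), $\Delta x$ differs from the vector $\big((e^{i\omega l}-1)(x_\omega(t)-c_\omega)\big)_\omega$ by at most $12\epsilon l$. Put
$$\Sigma(l)=|e^{il}-1|^2+\frac{|e^{i\nu l}-1|^2}\nu+\frac1N\sum_{1\le m\le N/2}\frac{|e^{imNl}-1|^2}{m^2}.$$
Since $\sqrt{\Sigma(l)}\ge2l/\pi$, a small $\epsilon$ ensures $\|\Delta x\|\ge\frac\vartheta{32}\sqrt{\Sigma(l)}$. We now fix such an $\epsilon$.

For some absolute $c>0$,
$$\Sigma(l)\ge c\min\{\nu^4l^2,\ l,\ \nu^{-3}\}.\tag{3.11}$$
Indeed, for $l\le1/N$ use the terms with $m\le\min\{N/2,1/(Nl)\}$. For $1/N\le l\le1/\nu$ use the frequency $\nu$, and for $l\ge1/\nu$ use the frequency $1$.

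**Step 3: a high peak.** Let $\psi(t)=\sum_{\nu^3<k\le\nu^4}k^{-1}\cos kt$. Then $\psi(0)\ge\log\nu-1$ and $\int_0^{2\pi}\psi^2=O(1)$. By Parseval's identity and (3.11),
$$\int_0^{2\pi}|\psi(t+l)-\psi(t)|^2\,dt=O\big(\min\{\nu^4l^2,l,\nu^{-3}\}\big)=O(\Sigma(l)).$$
For $\chi_0>0$, define the periodic functions
$$\chi(t)=\chi_0\exp\int_0^t(\epsilon-\alpha),\qquad z(t)(r)=\chi(t)\psi(t+r)e^{-r},\qquad v(t)=\frac{\chi(t)\psi(t)}{\sqrt2},$$
where $z(t)\in L^2(0,\infty)$. Then $\|z\|=O(\chi_0)$ and $\|\Delta z\|^2=O(\chi_0^2\Sigma(l))$.

The curve $\tilde y=-z'-\alpha z$ equals $-\partial_rz-(1+\epsilon)z$. Integration in $r$ therefore gives
$$\langle\tilde y,z\rangle=v^2-(1+\epsilon)\|z\|^2,\qquad\langle\Delta\tilde y,\Delta z\rangle=(\Delta v)^2-(1+\epsilon)\|\Delta z\|^2.$$
Choose $\chi_0$, independently of $\nu$, so small that half of (3.9) absorbs the last term. Put $X=(x,z)$, and multiply $X$ and $v$ by a small constant determined by (3.10) and the bound on $\|z\|$. With $Y=-X'-\alpha X$, we obtain, for some $c'>0$,
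$$\langle\Delta Y,\Delta X\rangle\ge(\Delta v)^2+c'l^2,\qquad\langle Y,X\rangle\ge v^2-\tfrac12.\tag{3.12}$$
By increasing $\nu$, we can make $v(0)$ as large as we wish.

**Step 4: discretization.** Fix $\nu$, and let $\mathcal H$ be the Hilbert space containing $X$. Let $h>0$ be small, with $2\pi/h$ an integer. Put
$$X_h(t)=\frac{X(t+h)}{1-h\alpha(t)},\qquad Y_h=\frac{X-X_h}h.$$
Since $X$ is smooth, $X_h\to X$ and $Y_h\to Y$ in $C^1$ as $h\to0$.

On $\mathbb R\oplus\mathcal H$, let $S_B$ be the projection onto $\{2\}\times\mathcal H$. With $\hat y(t)=(2,h^{-1/2}X(t))$, prescribe
$$S_A0=0,\qquad S_A\hat y(t)=\big(1+v(t),\,h^{-1/2}X_h(t)\big).$$
Firm nonexpansiveness of this prescription amounts to
$$\langle\Delta X_h,\Delta Y_h\rangle\ge(\Delta v)^2,\qquad1-v^2+\langle X_h,Y_h\rangle\ge0.$$
Both hold for small $h$ by (3.12). Kirszbraun's theorem, applied to $2S_A-I$, extends $S_A$ to a firmly nonexpansive mapping of the whole space. Then $A=I-S_A$ and $B=I-S_B$ are $1$-inverse strongly monotone and have zeros.

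Take $u=x_0=0$, and suppose that $\alpha_{n+1}=h\alpha(nh)$ on the block
$$0\le n-(\epsilon h)^{-2}\le h^{-3/2}.$$
On this block, both $S_Bx_n$ and $\hat y(nh)$ evolve under the contractions $y\mapsto S_B((1-\alpha_{n+1})S_Ay)$. Their distance at its start is $O(h^{-2})$ whatever the earlier coefficients were, because $\|S_Bx_n\|\le2(n+1)$. The first half of the block multiplies this distance by at most $\exp(-c''h^{-1/2})$, for some $c''>0$.

The second half contains a multiple $n$ of $2\pi/h$. For small $h$, at this index $\|S_Bx_n-\hat y(0)\|\le1$, and so
$$\|g_n\|\ge v(0)-2.$$
Moreover, for small $h$ we have $|\sqrt{n+1}\,\alpha_{n+1}-1|\le5\vartheta$ on the block, and the variation of the coefficients over it is $O(h^{1/2})$.

**Step 5: assembly.** For $i=1,2,\dots$, carry out the construction with $\vartheta_i\to0$ and $v_i(0)\ge4^i+2$. Choose $h_i$ so small that the blocks are disjoint, and put $\alpha_n=(n+1)^{-1/2}$ elsewhere. Decreasing $h_i$ further, we may assume that the $i$th block, including its ends, contributes at most $2^{-i}$ to the variation. The resulting sequence has the stated properties.

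On the Hilbert direct sum, use the mappings with components $2^{-i}S_A^{(i)}(2^i\,\cdot)$ and $2^{-i}S_B^{(i)}(2^i\,\cdot)$. They are firmly nonexpansive, and they fix $0$ and $(2^{-i}(2,0))_i$ respectively. The iteration decouples, and in the $i$th block its gap reaches at least $2^i$. ∎

## 4. The application and examples

### 4.1. The split feasibility problem

If $A=B=\bar A=\bar B=0$, then $G_C=P_C$ and $G_Q=P_Q$. Algorithm (1.2) becomes the method of [1, Theorem 4.1], with constant parameters.

**Theorem 4.1.** *Let $\{\alpha_n\}$ be nonincreasing. The infeasibility $\operatorname{dist}(Dy_n,Q)$ of this method is bounded for all data satisfying Assumption 2.1 if and only if (1.4) holds.*

*Proof.* Sufficiency follows from Corollary 3.2(i), since $S_{\bar B}=P_Q$.

If (1.4) fails, use the construction of Theorem 3.3 with $s=\tau=1/2$, along indices where $\Lambda_n\to\infty$. Take
$$H_2=C=H_1,\quad D=I,\quad f=0,\quad Q=\{(\delta,0)\}\times\mathcal K,\quad T_1=U,\quad\eta=\kappa_1=\tfrac12,\quad\theta_n=0.$$
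The method generates the same orbit as in that theorem. By (3.6), its second coordinate is unbounded, and hence so is its distance from $Q$. ∎

### 4.2. The examples

**Example 4.2.** Let $\{\alpha_n\}$ be nonincreasing with $1/\alpha_n-1/\alpha_{n-1}\le K$ for all $n\ge1$. Then
$$\log^+(\alpha_k\ell_n)\le\log\frac{\alpha_k}{\alpha_n}\le K\sum_{k\le i<n}\alpha_i\le K\Big(1+\log\frac{\Pi_n}{\Pi_k}\Big).$$
Averaging gives $\Lambda_n\le2K$, so the gaps are bounded. This covers $\alpha_n=c(n+1)^{-r}$ with $c,r\in(0,1]$, including both choices used numerically in [1].

**Example 4.3.** The sequence $\alpha_n=1/((n+2)\log(n+2))$ meets the conditions on the anchor in both [1] and [14]. Here $\Pi_n\sim c\log n$ and $\ell_n\sim n$. Under the weights $p_{nk}$, the ratio $\log(k+2)/\log n$ is asymptotically uniform on $[0,1]$. Therefore
$$\Lambda_n\sim\log n\int_0^1\min\{1-t,\tfrac12\}\,dt=\frac38\log n.$$
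For $C=H_1$, the worst gap of (1.3) started at $u=x_0=z_A$ is asymptotic to $\frac{3\delta}{8\pi\rho}\log n$.

**Example 4.4.** Large coefficients are not enough. Let $\alpha_1=\alpha_2=1/2$, and let $\alpha_n=1/i!$ for $i!<n\le(i+1)!$, $i\ge2$. Then $n\alpha_n\ge1$ for $n\ge2$. At $n=2\cdot i!$, the indices $k\le i!$ carry weight at least $1/4$, and $\ell_n\ge i!/4$. Thus $\Lambda_n\ge\frac14\log(i/4)$ for large $i$, and (1.4) fails.

**Remark 4.5.** The mappings $T_i$ in Corollary 3.4 cannot be merely quasi-nonexpansive. In $C=\mathbb R^2$, take $B=0$, $S_A(\xi,h)=(1,h)$, $\gamma=1$, $\kappa_1=1/2$, $\alpha_n=1/(n+1)$ and $u=x_0=0$, with the other data trivial. The numbers
$$h_0=0,\qquad h_n=\frac{n}{2(n+1)}\Big(h_{n-1}+\sqrt{1+h_{n-1}^2}\Big)$$
increase strictly to infinity. Given $r$, put $T_1(1,h_n)=(0,\sqrt{1+h_n^2})$ for $n<r$, $T_1(1,h_r)=(-h_r,0)$, and $T_1=0$ elsewhere. Then $T_1$ is quasi-nonexpansive with sole fixed point $0$, and $\|g_{r+1}\|\ge h_r/4$. A direct sum as in Step 5 above has unbounded gaps.

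## 5. Conclusion

The usual conditions on the anchor coefficients do not keep the computed pairs together when the problem is inconsistent. Under Assumption 2.1 and for nonincreasing coefficients, the entropy condition (1.4) is necessary and sufficient. For oscillating coefficients, nonlinear systems can behave worse than every affine one.

We have shown the constant $\delta/(\pi\rho)$ to be optimal only for $C=H_1$, and our examples with unbounded gaps are infinite-dimensional. We have not determined the best constant for a prescribed constraint set, or a criterion for arbitrary nonmonotone coefficients.

## References

[1] H. A. Abass, K. O. Aremu, L. O. Jolaoso, O. T. Mewomo, An inertial forward-backward splitting method for approximating solutions of certain optimization problems, J. Nonlinear Funct. Anal. 2020 (2020), Article 6.

[2] S. Alwadani, H. H. Bauschke, J. P. Revalski, X. Wang, The difference vectors for convex sets and a resolution of the geometry conjecture, arXiv:2012.04784.

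[3] H. H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, Proc. Amer. Math. Soc. 131 (2003), 141–146.

[4] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[5] H. H. Bauschke, P. L. Combettes, S. Reich, The asymptotic behavior of the composition of two resolvents, Nonlinear Anal. 60 (2005), 283–301.

[6] H. H. Bauschke, W. M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, Found. Comput. Math. 20 (2020), 1653–1666.

[7] C. Byrne, A unified treatment of some iterative algorithms in signal processing and image reconstruction, Inverse Problems 20 (2004), 103–120.

[8] L.-C. Ceng, C.-Y. Wang, J.-C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008), 375–390.

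[9] L. Fejér, Lebesguesche Konstanten und divergente Fourierreihen, J. Reine Angew. Math. 138 (1910), 22–53.

[10] E. Hille, J. D. Tamarkin, On the summability of Fourier series. I, Trans. Amer. Math. Soc. 34 (1932), 757–783.

[11] U. Kohlenbach, A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space, Found. Comput. Math. 19 (2019), 83–99.

[12] E. Landau, Abschätzung der Koeffizientensumme einer Potenzreihe, Arch. Math. Phys. (3) 21 (1913), 42–50, 250–255.

[13] A. Sipoş, Quantitative inconsistent feasibility for averaged mappings, arXiv:2001.01513.

[14] K. Siriyan, A. Kangtunyakarn, Algorithm method for solving the split general system of variational inequalities problem and fixed point problem of nonexpansive mapping with application, Math. Methods Appl. Sci. 41 (2018), 7766–7788.

[15] J. C. Willems, Dissipative dynamical systems. Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321–351.
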